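\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ein}{\mathbb{E}_{\mathrm{in}}}
\newcommand{\Eout}{\mathbb{E}_{\mathrm{out}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title[The t-SNE algorithm and its objective]{The t-SNE Algorithm Separates Clusters That Its Objective Mixes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
t-SNE is designed to minimize a Kullback--Leibler divergence. We show that its success can depend on failing to do so. For two clusters on a high-dimensional sphere and any fixed perplexity above $2$, every nearly optimal embedding preserves the maximum spanning tree of the affinities and essentially no other neighbors, and it mixes the clusters completely. On the same data, when the perplexity, exaggeration and separation parameters are large constants, randomly initialized gradient descent separates the clusters and keeps them apart forever after exaggeration ends. This establishes a scenario raised by Li and Mossel.
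\end{abstract}

\maketitle

\section{Introduction}

A common way to look for clusters in high-dimensional data is to draw the data in the plane with t-SNE \cite{MH}. The name refers to two things. One is an objective, the divergence $D(P\Vert Q)$ between affinities $P$ of the data and affinities $Q$ of the picture. The other is an algorithm, namely gradient descent on this objective after an initial phase with exaggerated attraction. Both are defined in Section~\ref{sec:tsne}.

It is natural to assume that the algorithm draws good pictures because it approximately minimizes the objective. Li and Mossel \cite{LM} questioned this. In discussing a sphere with an equatorial band removed, they raised the possibility that the global minimum is a bad picture and that t-SNE works by stopping at a good local one. We prove that the algorithm and the objective do disagree in this way, and we identify what the objective preserves in place of the clusters.

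\subsection{Our Results}

Fix $b\ge0$, and let $n\to\infty$ with $d/\log^3n\to\infty$. The \emph{split sphere} dataset consists of independent uniform samples $x_1,\dots,x_n$ from
\[
\{x\in\Sph^{d-1}:|x^{(1)}|\ge t\},\qquad t^2=\frac{b}{\sqrt{2d\log n}}.
\]
The label $\xi_i\in\{\pm1\}$ is the sign of the first coordinate of $x_i$, and the two label classes are the \emph{caps}. The case $b=0$ is the whole sphere. As in practice, the bandwidths are calibrated to a constant perplexity $p$.

For large $b$ the clusters are very clear in the affinities. We will see that the mass which $P$ puts on pairs from different caps tends to $1/(1+e^{2b})$, which is below $10^{-4}$ when $b=5$. Our first theorem says that optimizing the objective nevertheless erases them. Write $D^*=\inf_YD(P\Vert Q)$. Call an embedding $Y=(y_1,\dots,y_n)$ in $\R^2$ \emph{nearly optimal} if $D(P\Vert Q)\le D^*+o(\log n)$. This includes every global minimizer.

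\begin{theorem}\label{thm:mix}
Fix $p>2$ and $b\ge0$. With high probability, for every nearly optimal $Y$ and every region $\Omega\subseteq\R^2$ formed from at most $n^{0.49}$ convex sets by unions, intersections and complements,
\[
\#\{i:y_i\in\Omega,\ \xi_i=1\}-\#\{i:y_i\in\Omega,\ \xi_i=-1\}=o(n).
\]
\end{theorem}

Informally, no such region classifies the points better than a coin toss, even if it is drawn by someone who knows the labels. The statement is invariant under scaling, so zooming in does not help.

The algorithm behaves in the opposite way. Call $Y$ \emph{$\eta$-separated} if there are $c_+,c_-\in\R^2$ with $\norm{c_+-c_-}\ge1/\eta$ such that, for each sign, at least a $1-\eta$ fraction of that cap is mapped within distance $\eta$ of the corresponding center.

\begin{theorem}\label{thm:alg}
For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. Fix a perplexity $p\ge C$, an exaggeration $\alpha\ge C$, a parameter $b$ with $e^{2b}\ge C\alpha$, and any step size $h>0$. Initialize the $y_i$ independently from $N(0,vI_2)$, where $0<v\le1/(10\alpha)$. With high probability there is a finite $N_0$, depending on the data and the initialization, such that whenever exaggeration is switched off after $N\ge N_0$ steps:
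\begin{enumerate}
\item every iterate from step $N$ onward is $\eta$-separated;
\item the iterates converge to an $\eta$-separated critical point of $D(P\Vert Q)$, at which the Hessian is positive semidefinite and $D(P\Vert Q)=\log n+O(1)$.
\end{enumerate}
\end{theorem}

The reason for Theorem~\ref{thm:mix} is that the objective is solving a different problem. Let $T$ be a spanning tree on $[n]$ that maximizes $P(T)=\sum_{ij\in T}p_{ij}$.

\begin{theorem}\label{thm:tree}
Fix $p>2$, $b\ge0$ and $\gamma\in(0,1)$. There is a constant $c>0$ such that, with high probability, $\frac1{2p}\le P(T)\le1-c$ and
\[
D^*=(1-P(T))\log n+o(\log n).
\]
Moreover, with high probability every nearly optimal $Y$ satisfies the following.
\begin{enumerate}
\item All but $o(n)$ edges of $T$ have $q_{ij}\ge n^{-1-\gamma}$.
\item Apart from a set of $P$-mass $o(1)$, all pairs outside $T$ have $n^{-2-\gamma}\le q_{ij}\le n^{-2+\gamma}$.
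\end{enumerate}
\end{theorem}

The average value of $q_{ij}$ is of order $n^{-2}$. Thus the optimum keeps about two neighbors per point, whatever the perplexity, and gives the other neighbors essentially the affinity of an average pair. Comparing (1) and (2) also shows that its diameter is at least $n^{1/2-o(1)}$. A long path in $T$ changes caps many times, even when each single edge is unlikely to do so, and for this reason a picture that keeps $T$ intact must mix the caps. Theorems~\ref{thm:alg} and~\ref{thm:tree} together show that the good picture found by the algorithm misses the optimal value by a constant factor.

These results are asymptotic. Theorems~\ref{thm:mix} and~\ref{thm:tree} include the default perplexity $30$. In Theorem~\ref{thm:alg} all parameters are independent of $n$ and $d$, but we do not bound $N_0$, and we do not claim that the software defaults exceed $C$.

\subsection{Related Work}

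Linderman and Steinerberger \cite{LS}, Arora, Hu and Kothari \cite{AHK}, and Cai and Ma \cite{CM} prove that the t-SNE iteration reveals clusters, using an exaggeration that grows with $n$. They treat a bounded stretch of the run, whereas Theorem~\ref{thm:alg} follows the unexaggerated iteration to its limit. Shaham and Steinerberger \cite{SS} give a positive result for global minimizers of SNE on well-separated clusters. In the other direction, Yang, Chen and Corander \cite{YCC} observed in experiments that a lower t-SNE loss can come with a worse display of clusters. Our theorems give a model in which this provably happens. Bergam, Snoeck and Verma \cite{BSV} prove different limitations, concerning the apparent strength of clusters and outliers at stationary points.

Auffinger and Fletcher \cite{AF} study limits of minimizers when the perplexity is proportional to $n$. Continuum energies for smaller growing perplexities appear in \cite{MP,CHMP}. Haridas and Murray \cite{HM} construct many critical points, and describe limits of minimizers at realistic perplexities as an open problem. Theorem~\ref{thm:tree} addresses a high-dimensional case of that problem, on the logarithmic scale.

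Several of our tools come from elsewhere. The Poisson weighted infinite tree and its use for spanning trees are from Aldous and Steele \cite{AS}, and it arises as a limit of high-dimensional point sets in \cite{HMP}. Stability of optimal spanning trees is studied in \cite{ABL}. Much finer comparisons between geometric and independent random graphs than the one we need are in \cite{LMSY}. Each row of affinities is a Gibbs measure of the kind found in the random energy model \cite{Der}. The idea that breaking a sparse random graph into small pieces leaves nearly a forest is used by Janson and Thomason \cite{JT}. Our treatment of saddle points follows \cite{LSJR,PP}.

\subsection{Relation between our Results and \cite{LM}}

Li and Mossel prove that, with a constant bandwidth, global minimizers for the sphere and the split sphere shrink to a point. In \cite[Section 1.3]{LM} they offer three ways to reconcile this with \cite{AHK}:
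\begin{enumerate}
\item the minimizer is tiny, but separates the caps on its own scale;
\item exaggeration separates the caps, and the later iterations undo this;
\item the algorithm ends at a good local minimum, unlike the global one.
\end{enumerate}
Their experiments mostly favor the first. Under the hypotheses of Theorem~\ref{thm:alg}, minimizers separate the caps on no scale, and the later iterations never undo the separation. It is the third mechanism that operates.

Our parameters differ from those of their example. We calibrate the bandwidths by perplexity, which makes $P$ far from uniform. Our range of dimensions contains their regime $n=e^{\Theta(d^{2\delta})}$ for $\delta<1/6$. Our band is also thinner than theirs. After scaling the sphere by $\sqrt d$, its width is of order $(d/\log n)^{1/4}$, within logarithmic factors of the separation required in \cite{AHK}. We make no claim about wider bands.

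\subsection{Paper Outline}

Section~\ref{sec:tsne} fixes notation. Section~\ref{sec:aff} describes the affinities of the split sphere. Section~\ref{sec:global} proves Theorems~\ref{thm:tree} and~\ref{thm:mix}, and Section~\ref{sec:gd} proves Theorem~\ref{thm:alg}.

\section{t-SNE}\label{sec:tsne}

We use the normalization of \cite{LM}, in which $P$ and $Q$ are distributions on unordered pairs $ij$. For each $i$, let $P_i=(p_{j|i})_{j\ne i}$ be the probability vector proportional to $\exp(-\norm{x_i-x_j}^2/2\sigma_i^2)$, where $\sigma_i$ is chosen to make the entropy $H(P_i)$ equal to $\log p$. With $\kappa(y)=(1+\norm y^2)^{-1}$, set
\[
p_{ij}=\frac{p_{i|j}+p_{j|i}}n,\qquad q_{ij}=\frac{\kappa(y_i-y_j)}Z,\qquad Z=\sum_{ij}\kappa(y_i-y_j).
\]
The objective is $D(P\Vert Q)=\sum_{ij}p_{ij}\log(p_{ij}/q_{ij})$. The \emph{mass} of a set of pairs always means its $P$-mass, and $\E_P$ denotes the average over a pair drawn from $P$. Note that $0<p_{ij}\le2/n$. Choosing $i$ uniformly and then $j$ from $P_i$ gives an ordered pair with entropy $\log(np)$. Forgetting the order loses at most $\log2$, so
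\begin{equation}\label{eq:entropy}
H(P)=\log n+O(1).
\end{equation}

Define
\[
\cA=-\E_P\log\kappa(y_i-y_j),\qquad \bar Z=Z\big/\tbinom n2,\qquad \cL_\alpha=\alpha\cA+\log\bar Z.
\]
Then
\begin{equation}\label{eq:loss}
D(P\Vert Q)=\cL_1+\log\tbinom n2-H(P),\qquad
\frac{\partial\cL_\alpha}{\partial y_i}=2\sum_{j\ne i}(\alpha p_{ij}-q_{ij})\kappa(y_i-y_j)(y_i-y_j).
\end{equation}
So the update with attraction exaggerated by $\alpha$ is a gradient step for $\cL_\alpha$; see also \cite{BBK}. The algorithm applies $Y\mapsto Y-h\nabla\cL_\alpha(Y)$ for $N$ steps and $Y\mapsto Y-h\nabla\cL_1(Y)$ thereafter, without momentum.

Throughout, $o(\cdot)$ denotes a deterministic sequence. In a hypothesis it is arbitrary but fixed in advance. In a conclusion it may depend on the fixed parameters and the sequences in the hypotheses, but not on the embedding or on any set being quantified over.

\section{Affinities for points on a split sphere}\label{sec:aff}

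Write $x_i=(\xi_it_i,\sqrt{1-t_i^2}\,u_i)$, where $t_i\ge t$, the vector $u_i$ is uniform on $\Sph^{d-2}$, and all the $\xi_i,t_i,u_i$ are independent. Let $g_{ij}=\sqrt d\,\ip{u_i}{u_j}$. Let $\cG$ be the event that
\[
|g_{ij}|\le3\sqrt{\log n}\quad\text{and}\quad t_i^2\le t^2+\frac{5\log n}d\qquad\text{for all }i\ne j.
\]
This event has high probability. Indeed, $|\ip{u_i}{u_j}|\ge\lambda$ has probability at most $2e^{-(d-1)\lambda^2/2}$. Also, $t_i^2$ has density proportional to $x^{-1/2}(1-x)^{(d-3)/2}$ on $[t^2,1]$, so $t_i^2\ge t^2+\lambda$ has probability at most $(1-\lambda)^{(d-3)/2}$.

Let $\varphi$ be the standard normal density, let $a\sim\sqrt{2\log n}$ solve $n\varphi(a)=a$, and put $\rho=\tanh b<1$. Define the \emph{length} of a pair by
\[
\Gamma_{ij}=\cosh(b)\exp\big(-a(g_{ij}-a)-b\xi_i\xi_j\big).
\]
On $\cG$, the assumption $d/\log^3n\to\infty$ gives $a\sqrt d\,\ip{x_i}{x_j}=ag_{ij}+b\xi_i\xi_j+o(1)$ uniformly. Hence, with $\beta_i=1/(a\sqrt d\,\sigma_i^2)$,
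\begin{equation}\label{eq:rows}
p_{j|i}\propto\widetilde\Gamma_{ij}^{-\beta_i},\qquad\text{where }\widetilde\Gamma_{ij}=(1+o(1))\Gamma_{ij}\text{ uniformly.}
\end{equation}

We next compute the law of the lengths. Fix $k$, and take $k$ unit vectors whose Gram matrix $\Sigma$ has off-diagonal entries at most $3\sqrt{\log n/d}$ in absolute value. The vector $z$ of their inner products with an independent $u_i$ has density
\[
(1+o(1))\,(d/2\pi)^{k/2}(\det\Sigma)^{-1/2}(1-z^\top\Sigma^{-1}z)^{(d-k-3)/2}.
\]
If $\norm z_\infty\le3\sqrt{\log n/d}$, then $d\,z^\top\Sigma^{-1}z=d\norm z^2+O(\sqrt{\log^3n/d})$. On this range, $\sqrt d\,z$ therefore has $1+o(1)$ times the density of $k$ independent standard normals. If $g_{ij}$ were exactly standard normal, then given the labels, $\Gamma_{ij}$ would have density
\begin{equation}\label{eq:density}
\frac{1+\rho\xi_i\xi_j}n\,e^{-(g-a)^2/2}
\end{equation}
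at the point corresponding to $g_{ij}=g$. The exponential factor is at most $1$, and it tends to $1$ uniformly for lengths in compact subsets of $(0,\infty)$. In particular, for $\beta>1$ and large $n$,
\begin{equation}\label{eq:tail}
\E\Big[1_{\cG}\sum_{j:\Gamma_{ij}>L}\Gamma_{ij}^{-\beta}\Big]\le\frac{3L^{1-\beta}}{\beta-1}.
\end{equation}

Let $G_L$ be the graph of pairs of length at most $L$, marked with their lengths. Let $G'_L$ be the graph in which, given the labels, each pair is independently an edge with probability $(1+\rho\xi_i\xi_j)L/n$ and receives an independent uniform length in $(0,L)$.

\begin{lemma}\label{lem:couple}
For fixed $L$, the marked graphs $G_L$ and $G'_L$ can be coupled to differ at $o(n)$ pairs in expectation.
\end{lemma}

\begin{proof}
We ignore lengths below a constant $\delta>0$. They occur at $O(\delta n)$ pairs in expectation, so we may let $\delta\to0$ slowly at the end. Condition on the labels and reveal $u_1,u_2,\dots$ in order. Suppose that $|g_{jk}|\le3\sqrt{\log n}$ for all $j<k<i$.

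The marked edges from $i$ to earlier points form a point process on $[i-1]\times[\delta,L]$. By the density computation above, for each fixed $k$ its $k$-point correlation function $\varrho_k$ is uniformly $1+o(1)$ times the one for $G'_L$, which is at most $(2/n)^k$. The density of seeing exactly $k$ prescribed marked edges is $\sum_{l\ge0}\frac{(-1)^l}{l!}\int\varrho_{k+l}$, where the integral is over the last $l$ arguments. By the Bonferroni inequalities, stopping before $l=m$ causes an error of at most $(1+o(1))(2/n)^k(2L)^m/m!$. Letting $n$ and then $m$ tend to infinity shows that these densities differ by $o(n^{-k})$ for the two processes. The numbers of edges are tight, so the total variation distance is $o(1)$, uniformly in $i$ and the past.

Couple the two processes optimally and then draw $u_i$ from its conditional law. If the supposition on the past fails, draw them independently. This gives both graphs their correct laws. Each step fails with probability $o(1)$, and degrees in both graphs have bounded second moments. The claim follows from Cauchy--Schwarz.
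\end{proof}

The limit of these graphs is the \emph{Poisson weighted infinite tree} (PWIT). It has a root $o$, and the lengths of the edges from each vertex to its children form an independent rate-one Poisson process on $(0,\infty)$. We give the root a uniform label. Each child keeps its parent's label with probability $(1+\rho)/2$, independently of everything else. Thus, if $|v|$ is the depth of $v$,
\begin{equation}\label{eq:broadcast}
\E[\xi_o\xi_v\mid\text{all lengths}]=\rho^{|v|}.
\end{equation}

At a vertex $v$, let $\Lambda(\beta)=\sum_{u\sim v}\Gamma_{uv}^{-\beta}$. Almost surely this is finite for $\beta>1$ and diverges as $\beta\downarrow1$. The probability vector $\Gamma_{uv}^{-\beta}/\Lambda(\beta)$ has entropy
\[
H(\beta)=\log\Lambda(\beta)-\beta\Lambda'(\beta)/\Lambda(\beta).
\]
This function is analytic, has derivative $-\beta(\log\Lambda)''<0$, and decreases from $\infty$ to $0$ on $(1,\infty)$. Let $\beta_v$ solve $H(\beta_v)=\log p$, and let $(p_{u|v})_u$ be the resulting vector. In both the PWIT and the data, the \emph{weight} of a pair is $w_{uv}=p_{u|v}+p_{v|u}$.

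To compare the data with the PWIT, we explore from a uniformly random point. The children of a point are the other points, except its parent, in order of increasing length.

\begin{lemma}\label{lem:local}
For any fixed finite set of vertices $v$ of the exploration, the labels, the lengths, and the sequences $(p_{u|v})_u,(p_{v|u})_u\in\ell^1$ converge jointly in distribution to those of the PWIT. Explorations from two independent roots have independent limits. Moreover,
\begin{equation}\label{eq:trunc}
\lim_{L\to\infty}\limsup_{n\to\infty}\E\,P(\{ij:\Gamma_{ij}>L\})=0.
\end{equation}
\end{lemma}

\begin{proof}
Balls of fixed radius $R$ in $G'_L$ have sizes with bounded second moment. By Cauchy--Schwarz and Lemma~\ref{lem:couple}, any random set of expected size at most $\delta n$ is within $G_L$-distance $R$ of the root with probability $O(\sqrt\delta)+o(1)$. This gives the following principle.
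\begin{equation}\label{eq:transfer}
\parbox{0.8\textwidth}{A fixed vertex of the exploration is unlikely to belong to any set that contains a small enough expected fraction of the points.}
\end{equation}

The Poisson approximation to the binomial shows that balls around two roots in $G'_L$ converge to balls in two independent labeled PWITs, with edges longer than $L$ removed. This is the usual local limit of the block model \cite{MNS}. By Lemma~\ref{lem:couple} and the bound above, the same holds for $G_L$. Since $L$ is arbitrary, the lengths and labels converge.

By \eqref{eq:rows}, \eqref{eq:tail} and \eqref{eq:transfer}, the sums $\sum_u\widetilde\Gamma_{uv}^{-\beta}$ converge to $\Lambda(\beta)$, jointly for rational $\beta>1$. Use Skorokhod's representation to make this convergence almost sure. The logarithms of the sums are convex in $\beta$, so they and their derivatives converge on $(1,\infty)$. Hence the entropies converge. These are decreasing in $\beta$, so the calibrated exponent converges to $\beta_v$. Scheff\'e's lemma gives convergence of $(p_{u|v})_u$ in $\ell^1$, and at the root this implies \eqref{eq:trunc}.

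Each single term $p_{v|u}$ converges by the same argument at $u$. The average over all points $i$ of $\sum_{j:\Gamma_{ij}>L}p_{i|j}$ is the mass in \eqref{eq:trunc}. So \eqref{eq:transfer} controls the tail of $(p_{v|u})_u$, and this sequence also converges in $\ell^1$.
\end{proof}

By the statement about two roots, the average over all roots of a bounded, almost surely continuous function of the exploration converges in probability to its expectation on the PWIT. For example,
\begin{equation}\label{eq:cross}
P(\{ij:\xi_i\ne\xi_j\})\longrightarrow\frac{1-\rho}2=\frac1{1+e^{2b}}\quad\text{in probability.}
\end{equation}

The next lemma will leave an optimal embedding no freedom to favor edges inside a cap.

\begin{lemma}\label{lem:ties}
If $p>2$, then almost surely all edges of the PWIT have distinct weights.
\end{lemma}

\begin{proof}
Take two edges. Let $v$ be a deepest endpoint and let $uv$ be its edge. Condition on everything except the Poisson process $\Pi$ of lengths from $v$ to its children. This fixes $\Gamma_{uv}$, $p_{v|u}$ and the weight of the other edge. It suffices to show that $p_{u|v}=f(\Pi)$ has no atoms.

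Consider $\zeta\mapsto f(\Pi\cup\{\zeta\})$ on $(0,\infty)$. The shortest length at $v$ has multiplicity at most $2<p$, so the entropy equation is solvable for every $\zeta$. By the implicit function theorem, this map is analytic and positive. As $\zeta\to0$, the entropy at any fixed $\beta>1$ tends to $0$. Therefore $\beta_v\to1$ and $f(\Pi\cup\{\zeta\})\to0$. The map is thus nonconstant and takes each value only countably often. For any $c$ and $L$, the Mecke formula gives
\[
\E\big[|\Pi\cap(0,L)|\,1_{f(\Pi)=c}\big]=\E\int_0^L1_{f(\Pi\cup\{\zeta\})=c}\,d\zeta=0.
\]
Letting $L\to\infty$ finishes the proof.
\end{proof}

We now record how much mass small sets and forests can carry.

\begin{lemma}\label{lem:sparse}
Fix $\delta>0$. There is $c>0$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] The pairs meeting any set of $o(n)$ points have mass $o(1)$.
\item[(b)] Every graph $E$ on $[n]$ whose components have size $o(n)$ contains a forest $F$ with $P(E\setminus F)=o(1)$.
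\item[(c)] For every forest $F$ and every set $B$ of at least $\delta n$ points, the pairs outside $F$ that meet $B$ have mass at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, Lemma~\ref{lem:couple} and $p_{ij}\le2/n$, it suffices to prove (a) and (b) for edges of $G'_L$ with $L$ fixed, and with ``$o(n)$ edges'' in place of ``mass $o(1)$''. Then (a) follows from Cauchy--Schwarz and the bounded second moment of the degrees.

For (b), fix $\gamma>0$. The expected number of sets of size $m=o(n)$ that span at least $(1+\gamma)m$ edges is at most
\[
\sum_{m\le o(n)}\Big(\frac{en}m\Big)^m\Big(\frac{eLm}n\Big)^{(1+\gamma)m}=o(1).
\]
So, with high probability, a component of $E$ with $m$ vertices becomes a tree after at most $\gamma m+1$ deletions. At most $\gamma n$ components have size at least $1/\gamma$. A smaller component needs a deletion only if it contains a cycle of length below $1/\gamma$, and $G'_L$ has $O(1)$ such cycles in expectation. Thus $2\gamma n+o(n)$ deletions suffice, and $\gamma$ is arbitrary.

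For (c), at least $\delta n/2$ points of $B$ have degree at most $m=\lceil4/\delta\rceil$ in $F$. By Lemma~\ref{lem:local}, the probability that $P_i$ puts outside its $m$ largest entries converges in distribution to a positive random variable. So for some $c'>0$, with high probability it exceeds $c'$ for all but $\delta n/4$ points. Take $c=c'\delta/4$.
\end{proof}

The last lemma of this section is needed only for the algorithm. It says that at large perplexity, $P$ looks uniform inside each cap when tested against bounded functions of single points. Let $\Ein$ denote the average obtained by choosing one of the two caps with equal probability and then choosing $i,j$ independently and uniformly from it.

\begin{lemma}\label{lem:quasi}
For every $\theta>0$, if $p$ and $b$ are sufficiently large in terms of $\theta$, then with high probability
\[
|\E_P[f_if_j]-\Ein[f_if_j]|\le\theta\qquad\text{for all }f\in[-1,1]^n.
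\]
\end{lemma}

\begin{proof}
Put $\lambda=1/\log p$. Let $\Gamma_1<\Gamma_2<\cdots$ be the lengths at the root of the PWIT, and let $\pi_k$ be the corresponding calibrated probabilities. Their law does not depend on $b$. Since $\Gamma_k/k\to1$, we have $\Lambda(\beta)\sim(\beta-1)^{-1}$ as $\beta\downarrow1$, and convexity gives $\Lambda'(\beta)\sim-(\beta-1)^{-2}$. Hence $H(\beta)\sim(\beta-1)^{-1}$, so $\beta_o-1\sim\lambda$ almost surely as $p\to\infty$. Consequently,
\[
\sum_k\lambda\Gamma_k^{-1-\lambda}\to1,\qquad
\sum_k\sqrt{\pi_k\lambda\Gamma_k^{-1-\lambda}}=\sqrt{\frac\lambda{\Lambda(\beta_o)}}\,\Lambda\Big(\frac{1+\lambda+\beta_o}2\Big)\to1.
\]
So the Hellinger distance between $(\pi_k)$ and $(\lambda\Gamma_k^{-1-\lambda})$ tends to $0$, and hence so does the $\ell^1$ distance.

Let $L=e^{1/\lambda^2}$ and $\psi(x)=\lambda x^{-1-\lambda}1_{1\le x\le L}$. The terms removed by this truncation have a sum tending to $0$ in probability. Since $\E\sum_k\psi(\Gamma_k)=1-e^{-1/\lambda}\le1$, bounded convergence gives
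\[
\omega(p):=\E\sum_k|\pi_k-\psi(\Gamma_k)|\le2\,\E\sum_k(\pi_k-\psi(\Gamma_k))_+\longrightarrow0.
\]

Now fix $p$. Let $\psi_{ij}$ be $\psi$ of the length of $ij$ in $G'_L$, and zero for nonedges. By Lemmas~\ref{lem:couple} and~\ref{lem:local} and the second moment bound on degrees, $\frac1n\sum_{i\ne j}|p_{j|i}-\psi_{ij}|\to\omega(p)$ in probability.

Given the labels and $f,f'\in\{\pm1\}^n$, the sum $\sum_{i\ne j}\psi_{ij}f_if'_j$ has one independent term for each unordered pair. These terms are bounded by $2\lambda$ and have total variance at most $4\lambda n$. By Bernstein's inequality, the sum is within $\lambda^{1/3}n$ of its mean except with probability $2e^{-n\lambda^{-1/3}/10}$. For small $\lambda$ we can take a union bound over the $4^n$ choices. Bilinearity then extends the estimate to $[-1,1]^n$. Finally, for $f'=f$ the mean divided by $n$ is
\[
(1-e^{-1/\lambda})\,\frac1{n^2}\sum_{i\ne j}(1+\rho\xi_i\xi_j)f_if_j.
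\]
Each cap has $n/2+o(n)$ points, so this is within $e^{-1/\lambda}+1-\rho+o(1)$ of $\Ein[f_if_j]$.
\end{proof}

\begin{remark}
The only property of the $t_i$ used in this paper is that $\max_i|t_i^2\sqrt{2d\log n}-b|\to0$ in probability. For $b>0$ this also holds for samples from $\frac12N(\mu e_1,I_d)+\frac12N(-\mu e_1,I_d)$ scaled to unit norm, where $\mu^2=b\sqrt{d/(2\log n)}$. Indeed, $\mu/\sqrt{\log n}\to\infty$ and all squared norms are $(1+o(1))d$. So the three theorems also hold for this Gaussian mixture with cosine affinities.
\end{remark}

\section{Global minimizers for points on a split sphere}\label{sec:global}

Fix $p>2$ and $b\ge0$, and break any ties between weights in the data by a fixed order. Prim's algorithm grows a set from a single vertex by repeatedly adding the heaviest pair that leaves the set. Every pair it chooses belongs to $T$. The \emph{margin} of a step is the difference between the two largest weights leaving the current set. Let $T_M\subseteq T$ consist of the edges that are chosen within $M$ steps when the algorithm starts at one of their endpoints. Then
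\begin{equation}\label{eq:TM}
|T\setminus T_M|\le n/M.
\end{equation}
To see this, take $e\in T$ and consider the components of its endpoints in the graph of pairs heavier than $e$. If one of them has at most $M$ vertices, then Prim's algorithm from that endpoint fills the component and next chooses $e$. Otherwise, when pairs are added in order of decreasing weight, $e$ merges two components of size greater than $M$. This happens at most $n/M$ times.

On the PWIT the weights at each vertex are summable, and they are all distinct by Lemma~\ref{lem:ties}. So Prim's algorithm is well defined there and has positive margins. By Lemma~\ref{lem:local}, its first $M$ steps and their margins converge in distribution from the data to the PWIT. Let $\cF_M$ be the analogue of $T_M$ on the PWIT, and let $\cF=\bigcup_M\cF_M$. By the argument for \eqref{eq:TM}, the heaviest edge leaving any finite set lies in $\cF$. Hence all components of $\cF$ are infinite. At most $2n/\Delta$ points have degree at least $\Delta$ in $T$, so \eqref{eq:transfer} shows that $\cF$ is locally finite.

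We first show that $T$ is essentially the only forest of nearly maximal mass.

\begin{lemma}\label{lem:stable}
With high probability, every forest $F$ with $P(F)\ge P(T)-o(1)$ satisfies $|T\setminus F|=o(n)$.
\end{lemma}

\begin{proof}
Call $e\in T$ \emph{$\gamma$-stable} if it crosses some cut in which every other pair has weight at most $w_e-\gamma$. Fix $\delta>0$ and take $M\ge2/\delta$. For small $\gamma>0$, with high probability at most $\delta n/(2M)$ starting points give a margin below $\gamma$ within $M$ steps. By \eqref{eq:TM}, all but $\delta n$ edges of $T$ are then $\gamma$-stable.

Let $J_u=\{e:w_e>u\}$. The forest $T\cap J_u$ spans every component of $J_u$, so it is a largest forest in $J_u$. A $\gamma$-stable edge $e$ is a bridge of $J_u$ for $u\in(w_e-\gamma,w_e)$. Adding bridges of $J_u$ to $F\cap J_u$ creates no cycle. Therefore
\[
n(P(T)-P(F))=\int_0^\infty\big(|T\cap J_u|-|F\cap J_u|\big)\,du\ge\gamma\,\#\{\gamma\text{-stable edges outside }F\}.
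\]
Thus $|T\setminus F|\le\delta n+o(n)$, and $\delta$ is arbitrary.
\end{proof}

The next lemma says that any set correlated with the labels cuts a linear number of tree edges. Let $\partial S$ be the set of edges of $T$ with exactly one endpoint in $S$.

\begin{lemma}\label{lem:balance}
For every $\delta>0$ there is $m$ such that, with high probability,
\[
\Big|\sum_{i\in S}\xi_i\Big|\le2m|\partial S|+\delta n\qquad\text{for all }S\subseteq[n].
\]
\end{lemma}

\begin{proof}
We average the labels along a random walk on the tree. The numbers $\min(p_{i|j},p_{j|i})1_{ij\in T_M}$ have row sums at most $1$. Let $W_M$ be the symmetric stochastic matrix with these off-diagonal entries. Define $W_M$ and $W$ on the PWIT in the same way, using $\cF_M$ and $\cF$.

A step from $i$ to $j\ne i$ has probability at most $p_{j|i}$. So Lemma~\ref{lem:local} applies to walks of fixed length, and together with \eqref{eq:broadcast} it gives
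\begin{equation}\label{eq:walk}
\frac1n\norm{W_M^m\xi}^2=\frac1n\sum_i\xi_i(W_M^{2m}\xi)_i\longrightarrow\E\sum_vW_M^{2m}(o,v)\rho^{|v|}
\end{equation}
in probability. As $M\to\infty$, each row of $W_M$ converges in $\ell^1$ to the corresponding row of $W$. The right side therefore tends to $\E\sum_vW^{2m}(o,v)\rho^{|v|}$.

The operator $W$ is a self-adjoint contraction on $\ell^2$ of the component of $o$ in $\cF$. An eigenvector with eigenvalue $\pm1$ would have constant modulus, which is impossible because the component is infinite. By the spectral theorem, $W^{2m}(o,v)\to0$ for every $v$. The component has finitely many vertices at each depth, and $\rho<1$. Hence $\sum_vW^{2m}(o,v)\rho^{|v|}\to0$, both almost surely and in expectation.

Choose $m$ and then $M$ so that the limit in \eqref{eq:walk} is below $\delta^2$. Since $W_M$ is an $\ell^1$ contraction and $\norm{1_S-W_M1_S}_1\le2|\partial S|$, with high probability
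\[
|\ip{1_S}\xi|\le\norm{1_S-W_M^m1_S}_1+|\ip{1_S}{W_M^m\xi}|\le2m|\partial S|+\delta n.\qedhere
\]
\end{proof}

We now turn to embeddings. Write $q_{ij}=n^{-1-\tau_{ij}}$ and $E_\tau=\{ij:\tau_{ij}\le\tau\}$. Since $Q$ has total mass one, $|E_\tau|\le n^{1+\tau}$. If $E_\tau$ is nonempty, then it is the set of pairs at distance at most $r$ for some $r>0$. In a grid of squares of side $r/2$, any two points in the same square form a pair of $E_\tau$. So for $\tau\ge0$, the numbers $n_c$ of points in the squares satisfy
\begin{equation}\label{eq:cells}
\sum_cn_c^2\le3n^{1+\tau}.
\end{equation}

\begin{lemma}\label{lem:level}
Fix $\tau\in[0,1)$. With high probability, for every embedding $Y$ there is a forest $F\subseteq E_\tau$ with $P(E_\tau\setminus F)=o(1)$. In particular, $P(E_\tau)\le P(T)+o(1)$.
\end{lemma}

\begin{proof}
Group the squares into $M\times M$ blocks, where $M=\lceil\log n\rceil$, using a uniformly random offset. A pair in $E_\tau$ is split between blocks with probability at most $4/M$. Fix an offset for which the split pairs of $E_\tau$ have mass at most $4/M$, and discard them.

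By \eqref{eq:cells} and Cauchy--Schwarz, the squared block sizes sum to at most $3M^2n^{1+\tau}$. So the blocks with more than $n^{(1+\tau)/2}$ points hold at most $3M^2n^{(1+\tau)/2}=o(n)$ points in total. Discard the pairs meeting these points, using Lemma~\ref{lem:sparse}(a). The remaining graph has components of size $o(n)$, so Lemma~\ref{lem:sparse}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Lemma~\ref{lem:sparse}(c) with $B=[n]$ gives $P(T)\le1-c$. Each $P_i$ has an entry at least $1/p$, and $T$ contains a heaviest pair at each point. So $P(T)\ge1/(2p)$.

By \eqref{eq:entropy}, $D(P\Vert Q)=\E_P[\tau_{ij}]\log n+O(1)$. We have $\tau_{ij}\ge-1$ and $P(E_\tau)\le2n^\tau$, so $\int_{-1}^0P(E_\tau)\,d\tau\le2/\log n$. Writing the expectation as an integral of tails gives, uniformly in $Y$,
\begin{equation}\label{eq:layers}
\frac{D(P\Vert Q)}{\log n}=1-P(T)+\int_0^1\big(P(T)-P(E_\tau)\big)\,d\tau+\int_1^\infty\big(1-P(E_\tau)\big)\,d\tau+o(1).
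\end{equation}
The second integrand is nonnegative. For every fixed $\delta>0$, Lemma~\ref{lem:level} shows that the first integrand is at least $-o(1)$ on $[0,1-\delta]$, and it is always at least $-1$. Its negative part therefore has integral $o(1)$. This proves the lower bound on $D^*$.

For the upper bound, fix $L$. With high probability the forest $T\cap G'_L$ has maximum degree at most $\log n$. Root its components, and repeatedly cut off a minimal descendant subtree with at least $\log n$ vertices. This removes at most $n/\log n$ edges and leaves pieces of size at most $1+\log^2n$. Map each piece to its own point of the grid $\{1,\dots,\lceil\sqrt n\rceil\}^2$. The sum of $\kappa$ from one grid point to all grid points is $O(\log n)$, so $Z=O(n\log^3n)$. Hence $\tau_{ij}\le o(1)$ within a piece, and $\tau_{ij}\le1+o(1)$ for all pairs. It follows that
\[
D^*\le\big(1-P(T\cap G'_L)+o(1)\big)\log n.
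\]
Now let $L\to\infty$, using \eqref{eq:trunc} and Lemma~\ref{lem:couple}.

If $Y$ is nearly optimal, the positive parts of both integrands in \eqref{eq:layers} must have integral $o(1)$. Both integrands are nonincreasing. Therefore, for each fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:near}
P(E_\gamma)=P(T)+o(1),\qquad P(E_{1+\gamma})=1-o(1).
\end{equation}
Lemmas~\ref{lem:level} and~\ref{lem:stable} now give $|T\setminus E_\gamma|=o(n)$, which is (1). In particular $P(T\setminus E_\gamma)=o(1)$, and then \eqref{eq:near} gives $P(E_\gamma\setminus T)=o(1)$. Applying this with $1-\gamma$ in place of $\gamma$, and using the second part of \eqref{eq:near}, proves (2).
\end{proof}

It remains to show that the boundary of a simple region cuts few edges of $T$.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $\gamma=0.001$ and define $r$ by $1+r^2=n^{1+\gamma}/Z$. Since $E_{\gamma/2}$ is nonempty, $n^{1+\gamma}/Z\ge n^{\gamma/2}$, so $r\ge1$ for large $n$. The set $E_\gamma$ consists of the pairs at distance at most $r$. Pairs in $E_{1+\gamma}$ have distance at most $r\sqrt{2n}$.

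By \eqref{eq:near}, a suitably shifted grid of squares of side $R=r\sqrt n\log n$ splits pairs of total mass $o(1)$. Let $B$ be the set of points in squares that hold fewer than $n/\log n$ points. By Lemma~\ref{lem:sparse}(b), the pairs meeting $B$ lie in a forest, apart from mass $o(1)$. Lemma~\ref{lem:sparse}(c) then forces $|B|=o(n)$. So all but $o(n)$ points lie in at most $\log n$ squares of side $R$.

Let $U$ be the set of points within distance $r$ of the boundary of one of the convex sets defining $\Omega$. The intersection of a convex set with a square of side $R+4r$ has perimeter $O(R)$. Hence $U\setminus B$ is covered by
\[
O\big(n^{0.49}\cdot\log n\cdot R/r\big)=O(n^{0.99}\log^2n)
\]
squares of the grid of side $r/2$. By \eqref{eq:cells} and Cauchy--Schwarz, these squares hold $O(n^{(1.99+\gamma)/2}\log n)$ points. Thus $|U|=o(n)$.

Let $S=\{i:y_i\in\Omega\}$. An edge of $\partial S\cap E_\gamma$ has exactly one endpoint in one of the convex sets, so both its endpoints are in $U$. Since $T$ is a tree, there are at most $|U|$ such edges. Also $|T\setminus E_\gamma|=o(n)$. Therefore $|\partial S|=o(n)$, and Lemma~\ref{lem:balance} completes the proof.
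\end{proof}

\section{Gradient descent for points on a split sphere}\label{sec:gd}

We show that exaggeration brings the embedding close to two distant points, and that an energy barrier then keeps it there. Let $\Eout$ be the average over uniform $i$ and $j$ with $\xi_i=1$ and $\xi_j=-1$. Kernels inside averages are evaluated at $y_i-y_j$. Define
\[
s=\Ein[1-\kappa],\qquad z=\Eout[\kappa],\qquad\varepsilon=P(\{ij:\xi_i\ne\xi_j\}).
\]
Thus $s$ measures the spread of the caps and $z$ measures how close they are to each other.

Fix $\theta\in(0,1/10]$. We work on the event that each cap has $n/2+o(n)$ points and that the conclusions of Lemmas~\ref{lem:sparse}(a) and~\ref{lem:quasi} hold, and we take $n$ large. Uniformly in $Y$,
\begin{equation}\label{eq:Z}
\bar Z=\frac{1-s+z}2+o(1).
\end{equation}
Let $\kappa_u(y)=(1+\norm y^2/u)^{-1}$. Each of $\kappa_u$ and $\kappa^2$ is a mixture of Gaussian functions, and hence an average of functions $\cos\ip\omega y$. Apply Lemma~\ref{lem:quasi} to $f_i=\cos\ip\omega{y_i}$ and $f_i=\sin\ip\omega{y_i}$. For every $Y$ and $u>0$, this gives
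\begin{equation}\label{eq:kernels}
|\E_P[\kappa_u]-\Ein[\kappa_u]|\le2\theta,\qquad|\E_P[\kappa^2]-\Ein[\kappa^2]|\le2\theta.
\end{equation}

By averaging, there are centers $c_\pm$ such that the mean of $1-\kappa(y_i-c_\pm)$ over the corresponding cap is at most $2s$. Since $\min(1,\norm y)^2\le2(1-\kappa(y))$, the mean of $\min(1,\norm{y_i-c_\pm})$ is at most $2\sqrt s$. So for every fixed bounded Lipschitz function $f$,
\begin{equation}\label{eq:centers}
\Eout[f]=f(c_+-c_-)+O(\sqrt s).
\end{equation}
Markov's inequality and \eqref{eq:centers} with $f=\kappa$ show that $Y$ is $\eta$-separated whenever $s$ and $z$ are small enough in terms of $\eta$.

The following lemma describes the exaggerated objective.

\begin{lemma}\label{lem:ee}
If $\alpha\ge4$ and $\cL_\alpha(Y)\le1$, then $\cA\le8/\alpha$ and $s\le8/\alpha+2\theta$. If the Hessian of $\cL_\alpha$ at $Y$ is also positive semidefinite, then $z\le C_0(\alpha\varepsilon+\sqrt s)^{1/2}$ for an absolute constant $C_0$.
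\end{lemma}

\begin{proof}
For $u\ge1$ we have $\kappa_u\le\min(1,u\kappa)$, so $\Ein[\kappa_u]\le2u\bar Z+o(1)$ uniformly in $u$. By \eqref{eq:kernels}, $\E_P[\kappa_u]\le1/2$ whenever $1\le u\le1/(8\bar Z)$. The identity $-\log\kappa=\int_1^\infty(1-\kappa_u)\,du/u$ now gives
\[
\cA\ge\frac12\log\frac1{8\bar Z}.
\]
Hence $1\ge\cL_\alpha\ge(\alpha-2)\cA-\log8$, which implies $\cA\le8/\alpha$. Also $s\le\E_P[1-\kappa]+2\theta\le\cA+2\theta$.

For the second claim, let $e$ be a unit vector orthogonal to $c_+-c_-$. Translate the positive cap in direction $e$, and let primes denote derivatives along this motion. Only pairs from different caps are affected, so $\cA''\le2\varepsilon$. Thus $0\le\cL_\alpha''\le2\alpha\varepsilon+\bar Z''/\bar Z$, and therefore $\bar Z''\ge-2\alpha\varepsilon$. On the other hand, by \eqref{eq:centers} and the choice of $e$,
\[
\bar Z''=\big(\tfrac12+o(1)\big)\Eout[\partial_e^2\kappa]=\big(\tfrac12+o(1)\big)\big(-2\kappa(c_+-c_-)^2+O(\sqrt s)\big).
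\]
So $\kappa(c_+-c_-)^2=O(\alpha\varepsilon+\sqrt s)$. Applying \eqref{eq:centers} to $\kappa$ gives the bound on $z$.
\end{proof}

Without exaggeration, attraction and repulsion inside a cap cancel to first order in $s$. The barrier comes from the next order. As in \cite[Section 3]{LM}, its source is that the plane has no large set of nearly equidistant points.

\begin{lemma}\label{lem:barrier}
Let $s_0=1/2400$. Every embedding with $s\le s_0$ satisfies
\[
\cL_1+\log2\ge\frac{s^2}{2400}+\frac z2-6\theta.
\]
\end{lemma}

\begin{proof}
Among four distinct points in the plane, some three form an angle of at least $90^\circ$. So the largest squared distance is at least twice the smallest. Suppose that $s>0$, choose a cap at random, and sample four independent points from it. If all six values of $1-\kappa$ were in $[0.9s,1.1s]$, then the squared distances would be positive, with ratios at most $1.1/(0.9(1-1.1s))<2$. This is impossible. By a union bound, a single pair has $|1-\kappa-s|>s/10$ with probability at least $1/6$. Therefore
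\[
\Ein[(1-\kappa)^2]\ge s^2+\frac{s^2}{600},
\]
which is also true when $s=0$. Using $-\log\kappa\ge(1-\kappa)+\frac12(1-\kappa)^2$ and \eqref{eq:kernels}, we obtain
\[
\cA\ge s+\frac{s^2}2+\frac{s^2}{1200}-5\theta.
\]
By \eqref{eq:Z} and $1-s+z\ge(1-s)(1+z)$,
\[
\log\bar Z\ge-\log2-s-\frac{s^2}2-s^3+\frac z2-o(1).
\]
Add the two bounds and use $s^3\le s^2/2400$.
\end{proof}

We also need a general fact about the iteration. It holds for any fixed $\alpha\ge1$ and $h>0$.

\begin{lemma}\label{lem:descent}
A gradient step for $\cL_\alpha$ from an embedding with $\bar Z\ge1/3$ moves each point by $o(1)$ and decreases $\cL_\alpha$ by at least $\frac h2\norm{\nabla\cL_\alpha}^2$. If all iterates have $\bar Z\ge1/3$, then they converge to a critical point. Outside a Lebesgue-null set of starting embeddings, any such limit has a positive semidefinite Hessian.
\end{lemma}

\begin{proof}
The first two derivatives of $\kappa$ and $\log\kappa$ are bounded. So on $\{\bar Z\ge1/4\}$, both $\max_i\norm{\partial\cL_\alpha/\partial y_i}$ and the operator norm of the Hessian are
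\[
O\Big(\alpha\max_i\sum_jp_{ij}+\frac1n\Big).
\]
This is $o(1)$ by Lemma~\ref{lem:sparse}(a). The whole step thus stays in $\{\bar Z\ge1/4\}$, and Taylor's theorem gives the decrease.

If $\bar Z\ge1/3$ throughout, then $\cA$ stays bounded. All $p_{ij}$ are positive and the centroid is preserved, so the iterates are bounded. A bounded gradient sequence with the above decrease, for a real analytic function, converges \cite[Theorem 3.2]{AMA}. The limit is critical because the steps tend to zero.

The update map $\Phi$ is analytic, and its Jacobian determinant is nonzero at $Y=0$. So the determinant vanishes only on a null set, and preimages of null sets under $\Phi$ are null. Consider a critical point with $\bar Z\ge1/3$ at which the Hessian has a negative eigenvalue. There $\Phi$ is a local diffeomorphism whose derivative has an eigenvalue greater than $1$. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the point has a neighborhood in which the embeddings whose forward orbits never leave the neighborhood form a null set. Countably many such neighborhoods cover all these critical points. An orbit converging to one of them must start in an iterated preimage of one of these null sets.
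\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\delta>0$ be small in terms of $\eta$. By \eqref{eq:cross}, with high probability $\alpha\varepsilon\le2/C$. Choose $\theta\le\delta$ small, and then $C$ large, so that Lemma~\ref{lem:quasi} applies and all three bounds in Lemma~\ref{lem:ee} are at most $\delta$.

At the start,
\[
\cL_\alpha\le\alpha\,\E_P\norm{y_i-y_j}^2\le2\alpha\sum_i\Big(\sum_jp_{ij}\Big)\norm{y_i}^2.
\]
Given the data, the right side has mean $8\alpha v\le4/5$ and variance $o(1)$. So $\cL_\alpha\le1$ with high probability. By Lemma~\ref{lem:ee} and \eqref{eq:Z}, the inequality $\cL_\alpha\le1$ implies $\bar Z\ge1/3$, and by Lemma~\ref{lem:descent} it is preserved by each exaggerated step. If exaggeration were never switched off, the iterates would therefore converge, almost surely to a point with positive semidefinite Hessian.

At that point $\cA,s,z\le\delta$, so $\cL_1+\log2\le\cA+z+o(1)\le3\delta$. By continuity there is $N_0$ such that the embedding after any $N\ge N_0$ exaggerated steps satisfies
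\begin{equation}\label{eq:trap}
s\le s_0,\qquad\cL_1+\log2\le4\delta.
\end{equation}
Whenever \eqref{eq:trap} holds, Lemma~\ref{lem:barrier} gives
\begin{equation}\label{eq:small}
\frac{s^2}{2400}+\frac z2\le10\delta.
\end{equation}
For small $\delta$ this implies $s\le s_0/2$. An unexaggerated step changes $s$ by $o(1)$ and does not increase $\cL_1$, so \eqref{eq:trap} holds at the next iterate. By induction, \eqref{eq:trap} and \eqref{eq:small} hold forever. For small $\delta$, \eqref{eq:small} implies $\eta$-separation, which proves (1).

By Lemma~\ref{lem:descent}, the iterates converge to a critical point of $\cL_1$, and this point also satisfies \eqref{eq:small}. For each of the countably many values of $N$, the embedding at step $N$ has an absolutely continuous law given the data, because preimages of null sets under the update are null. So the limiting Hessian is almost surely positive semidefinite. Finally, $\cL_1=O(1)$ at the limit, so \eqref{eq:entropy} and \eqref{eq:loss} give $D(P\Vert Q)=\log n+O(1)$.
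\end{proof}

\begin{remark}
The constant embedding has $\cL_\alpha=0$, so Lemma~\ref{lem:ee} applies to every global minimizer of $\cL_\alpha$. Under the hypotheses of Theorem~\ref{thm:alg}, these minimizers are all $\eta$-separated with high probability. In this model, then, the exaggerated objective has the right optimum, and the standard objective $\cL_1$ does not.
\end{remark}

\end{document}
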